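# A Distribution-Free Likelihood for ICA and Causal Inference from Wasserstein Non-Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $2$-Wasserstein distance to the Gaussian, recently proposed as a contrast for Independent Component Analysis (ICA) and Linear Non-Gaussian Acyclic Models (LiNGAM), defines an objective that can be used as a log-likelihood without knowing the source distributions. Our main result is a finite-sample Wilks theorem. With $d$ non-Gaussian sources, the usual $\chi^2_{d(d-1)}$ threshold gives a valid confidence region of minimax radius $d/\sqrt n$ once $n$ exceeds a constant multiple of $d$. The sources need only a moment of order larger than two, and may be discrete or singular. In fixed dimension, we find the limit law of the global minimizer for all such sources. It is never less efficient than Gaussian maximum likelihood, and it attains the exact asymptotic minimax risk at every level of Wasserstein non-Gaussianity simultaneously. Confidence sets for causal orders and effects, and a consistent BIC for the causal graph, follow.

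## Introduction

Independent component analysis (Comon, 1994) and linear non-Gaussian causal discovery (Shimizu et al., 2006) both seek a matrix $W^\star$ that makes the coordinates of an observed vector independent. If the source densities were known, the likelihood would provide an estimator, confidence regions, tests and a model selection rule. Since they are unknown, one usually optimizes a contrast instead. A contrast yields an estimate, but its values have no statistical scale, so they do not say which other matrices or causal orders remain compatible with the data.

Laplante, Ambroise and Humbert (2026) and Jha, Besserve and Buchholz (2026) proposed the squared Wasserstein distance to the Gaussian as a contrast. It has no tuning parameter, is computed by sorting, and identifies all non-Gaussian sources of finite variance. It is natural to ask whether this criterion can also take over the other roles of the likelihood, and how much accuracy its generality costs.

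This paper answers both questions. For an invertible matrix $W$, let $\hat\sigma_j$ be the sample standard deviation of $(WX)_j$, and let $\hat\omega_j$ be the Wasserstein distance from its standardized empirical law to $\mathcal N(0,1)$. Set
$$
\widehat L_n(W)=\sum_{j=1}^d\log\hat\sigma_j-\log|\det W|+\sum_{j=1}^d\log\Bigl(1-\frac{\hat\omega_j^2}{2}\Bigr).\tag{1}
$$
The first two terms are the negative Gaussian profile log-likelihood, which cannot detect rotations. The last term restores identifiability, and we prove that it keeps the $\chi^2$ threshold valid.

**Main Contributions.** We first prove that $2n(\widehat L_n(W^\star)-\min\widehat L_n)$ is conservatively calibrated by $\chi^2_{d(d-1)}$ when $n\ge Cd$, uniformly over sources with a bounded moment of order $p>2$ and a given level of non-Gaussianity (Theorem 10). Coverage also holds when the minimum is replaced by the output of any local solver (Corollary 11). We then obtain the limit laws of the estimator and of nested likelihood ratios without smoothness assumptions, and show that Gaussian maximum likelihood is dominated (Theorem 13). Both the worst-case risk and the threshold are optimal, including their constants (Theorem 14). Finally, we apply these results to causal orders, effects and graphs (Corollary 15).

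## 1. Related Work

Subadditivity of the Wasserstein distance to the Gaussian goes back to Tanaka (1973); see also Johnson and Samworth (2005). Laplante et al. (2026) use it for ICA and causal orders. For ICA, they prove consistency and a uniform $n^{-1/4}$ rate for the objective, up to logarithms, under more than four moments. The revised paper of Jha et al. (2026) proves asymptotic normality of a local maximizer for one source with a smooth density and finite Fisher information, and finds a kink at sources with atoms. Their variance involves the same two functionals $h$ and $m$ as ours. We treat global minimizers and all source laws with $p>2$ moments, and we calibrate the objective itself.

Objectives of the form (1), built from superadditive scales or order statistics, appear in Huber (1985) and Pham (2000). Our scale is the normal-scores dispersion of Jaeckel (1972). In regression, the classical theory of this dispersion assumes finite Fisher information, and tests based on it use an estimated density-dependent normalization (McKean and Hettmansperger, 1976). Its superiority to least squares is the theorem of Chernoff and Savage (1958).

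For ICA in fixed dimension, Chen and Bickel (2006) construct efficient estimators for smooth sources by estimating score functions. Ilmonen and Paindaveine (2011) and Hallin and Mehta (2015) develop rank procedures based on chosen reference densities; the former include asymptotically $\chi^2$ tests for symmetric sources. In growing dimension, Auddy and Yuan (2023) find the minimax rate under more than eight moments and nonvanishing kurtosis. Ordinary likelihood ratios lose their $\chi^2$ calibration when $d$ is proportional to $n$, even for Gaussian data (Jiang and Yang, 2013).

Wang, Kolar and Drton (2023) build confidence sets for causal orders by inverting bootstrap tests with chosen test functions. They cover each true order asymptotically when $d^2\log^{11/2}(n)/n\to0$. Their sets remain valid under Gaussian noise, a case that Theorem 10 excludes.

## 2. Optimal Transport Preliminaries

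Let $\gamma=\mathcal N(0,1)$ have density $\phi$ and distribution function $\Phi$. Set $g=\phi\circ\Phi^{-1}$, with $g(0)=g(1)=0$. This function is concave and symmetric about $1/2$. It satisfies $g'=-\Phi^{-1}$, $g''=-1/g$ and $g(u)\le u\sqrt{2\log(1/u)}$. Below, $Y$ is square integrable, with distribution function $F$ and left-continuous quantile function $Q$.

**Definition 1 (Transport Scale).** Maximizing over all couplings of $Y$ with $Z\sim\gamma$, set
$$
h(Y)=\max\mathbb E[YZ]=\int_0^1Q\,\Phi^{-1}\,du=\int_{(0,1)}g\,dQ=\int_{\mathbb R}g(F(x))\,dx .
$$

The optimal coupling is unique and given by $Y=Q(\Phi(Z))$. The functional $h$ is a seminorm that vanishes exactly on constants. It is $1$-Lipschitz for $\mathcal W_2$, and weakly lower semicontinuous by Fatou's lemma. If $Y$ has standard deviation $\sigma>0$, then
$$
h(Y)=\sigma\Bigl(1-\tfrac12\mathcal W_2\bigl((Y-\mathbb EY)/\sigma,\gamma\bigr)^2\Bigr).\tag{2}
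$$

For $x\in\mathbb R^n$, let $h_n(x)$ be the transport scale of its empirical law. With $q_i=n\bigl(g(\frac{i-1}n)-g(\frac in)\bigr)$, we have
$$
h_n(x)=\max_{\pi\in\mathfrak S_n}\frac1n\sum_{i=1}^nq_ix_{\pi(i)},\tag{3}
$$
and sorting $x$ attains the maximum. Convexity of $1/g$ and concavity of $g$ give, for $1\le k<n$,
$$
\frac1{n\,g(k/n)}\le q_{k+1}-q_k=\int_{-1}^1\frac{(1-|s|)\,ds}{n\,g((k+s)/n)}\le\frac2{n\,g(k/n)}.\tag{4}
$$

**Definition 2 (Transport Curvature).** With $Q'$ the almost everywhere derivative and $1/0=\infty$, set
$$
m(Y)=\int_0^1\frac{du}{g(u)Q'(u)}\in(0,\infty].
$$

The next two lemmas adapt known arguments. The first reweights Tanaka's coupling. The second is the inequality behind the proof of the Chernoff–Savage bound by Gastwirth and Wolff (1968).

**Lemma 3 (Strict Superadditivity).** If $Y_1,\dots,Y_k$, $k\ge2$, are independent and nonconstant, then $h(\sum_jY_j)^2\ge\sum_jh(Y_j)^2$. Equality forces every $Y_j$ to be Gaussian.

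**Lemma 4 (Scale–Curvature Inequality).** If $Y$ is nonconstant, then $h(Y)m(Y)\ge1$, with equality only if $Y$ is Gaussian. If $m(Y)<\infty$, then $F$ is absolutely continuous and $m(Y)=\int_{\{0<F<1\}}(F')^2/g(F)\,dx$.

Appendices B.1 and B.2 prove these lemmas.

## 3. Wasserstein Likelihood for ICA

### 3.1 Non-Gaussian Model

Let $d\ge2$ and $X=(W^\star)^{-1}S$, where $W^\star\in\mathrm{GL}_d(\mathbb R)$. The data are not assumed to be whitened.

**Assumption 5 (Source Moments).** The coordinates of $S$ are independent and centered, with unit variance. For some $p>2$ and $K<\infty$, they satisfy $\mathbb E|S_j|^p\le K$.

**Assumption 6 (Level of Non-Gaussianity).** For some $\epsilon>0$ and all $j$, we have $\mathcal W_2(S_j,\gamma)\ge\epsilon$.

Write $h_j=h(S_j)\le1$ and $m_j=m(S_j)$. Two matrices are *equivalent* if they differ by permuting and rescaling rows.

### 3.2 Optimal Transport-Based Identifiability

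**Definition 7 (Oracle Objective).** For $W\in\mathrm{GL}_d(\mathbb R)$, set
$$
L(W)=\sum_{j=1}^d\log h\bigl((WX)_j\bigr)-\log|\det W| .
$$

**Proposition 8 (Oracle Identifiability).** Under Assumption 5, $L(W)\ge L(W^\star)$, with equality if and only if $WX$ has independent coordinates. If at most one source is Gaussian, equality holds only when $W$ is equivalent to $W^\star$.

Appendix B.3 contains the proof.

### 3.3 Empirical Estimation

Let the rows of $\mathbf X\in\mathbb R^{n\times d}$ be independent copies of $X$, and let $w_j$ denote the rows of $W$. By (2), the objective (1) is
$$
\widehat L_n(W)=\sum_{j=1}^d\log h_n(\mathbf Xw_j)-\log|\det W| .
$$
It is constant on equivalence classes, and finite unless the sample lies in an affine hyperplane.

**Definition 9 (Recovery Error).** If $a_1,\dots,a_d$ are the rows of $W(W^\star)^{-1}$, set
$$
\rho(W)^2=\min_{\pi\in\mathfrak S_d}\sum_{j=1}^d\sin^2\angle(a_j,e_{\pi(j)}).
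$$

Each term is the share of the variance of one recovered component that comes from the wrong sources.

### 3.4 Calibration Guarantees

Let $\chi_{d,\alpha}$ be the $(1-\alpha)$-quantile of the $\chi^2_{d(d-1)}$ distribution. The following is our main result.

**Theorem 10 (Finite-Sample Wilks Theorem).** Let $\alpha\in(0,1)$. There exist $c=c(p,K,\epsilon)>0$ and $C=C(p,K,\epsilon,\alpha)$ with the following property. If Assumptions 5 and 6 hold, $d\ge2$ and $n\ge Cd$, then with probability at least $1-\alpha$, the objective $\widehat L_n$ is finite and
$$
\forall W\in\mathrm{GL}_d(\mathbb R),\qquad 2n\bigl(\widehat L_n(W^\star)-\widehat L_n(W)\bigr)\le\chi_{d,\alpha}-c\,n\,\rho(W)^2.\tag{5}
$$

The proof, in Appendix B.7, has two main steps. A sorting argument shows that the curvature of $h_n$ near each source exceeds the value that a likelihood would need. We then enclose the unit ball of the random norm $w\mapsto h_n(\mathbf Xw)$ in an explicit ellipsoid, up to small errors near the sources. Hadamard's inequality turns this into a bound for all $W$ at once.

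Applying (5) to $\widetilde W$, and then to each member of the region below, gives the next statement.

**Corollary 11 (Confidence Regions).** On the event of Theorem 10, for every invertible $\widetilde W$, possibly data dependent, the region
$$
\mathcal R_\alpha=\bigl\{W:2n\bigl(\widehat L_n(W)-\widehat L_n(\widetilde W)\bigr)\le\chi_{d,\alpha}\bigr\}
$$
contains $W^\star$. If $\widehat L_n(\widetilde W)\le\widehat L_n(W^\star)$, as for a global minimizer, then every $W\in\mathcal R_\alpha$ satisfies $\rho(W)^2\le2\chi_{d,\alpha}/(cn)$.

The construction of $\mathcal R_\alpha$ uses none of $p$, $K$ and $\epsilon$. The sample size condition has optimal order, since the sample lies in an affine hyperplane when $n\le d$. The radius has order $d/\sqrt n$, which matches the lower bound in Theorem 2.1 of Auddy and Yuan (2023).

### 3.5 Efficiency Guarantees

We now fix $d$ and allow Gaussian sources as well as restrictions on $W$. Let $\mathbb D$ be the space of $d\times d$ matrices with zero diagonal, with the Frobenius inner product. The *relative error* $\Delta(W)$ is an element $\Delta\in\mathbb D$ of least norm such that $W$ is equivalent to $(I_d+\Delta)W^\star$.

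For $\kappa\in(0,\infty]^d$, with the convention $\infty\cdot0=0$, define on $\mathbb D$ the quadratic form
$$
\mathsf I_\kappa(t)=\sum_{j\ne k}\kappa_jt_{jk}^2+\operatorname{tr}(t^2).
$$
Let $G$, $V$ and $H$ be the forms with $\kappa_j=1$, $\kappa_j=h_j^{-2}$ and $\kappa_j=m_j/h_j$, respectively. They are the Gaussian information, the limiting covariance of the score of $\widehat L_n$, and its limiting curvature. Lemma 4 gives
$$
0\le G\le V\le H.\tag{6}
$$
A true likelihood has $V=H$, and (6) takes the place of this identity.

We identify finite forms with symmetric operators. If a form $A$ is positive definite on a subspace $\mathcal T$, define the operator $A_{\mathcal T}^{-1}$ by
$$
\langle\xi,A_{\mathcal T}^{-1}\xi\rangle=\sup_{t\in\mathcal T}\{2\langle\xi,t\rangle-A(t)\}.
$$

**Definition 12 (Regular Model).** Let $\mathcal M\ni W^\star$ be a closed subset of $\mathrm{GL}_d(\mathbb R)$ that is a union of equivalence classes. It is *regular*, with tangent space $\mathcal T\subseteq\mathbb D$, if:

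1. for small $\Delta\in\mathbb D$, we have $(I_d+\Delta)W^\star\in\mathcal M$ if and only if $\Delta\in\mathcal T$;
2. every $W\in\mathcal M$ such that $WX$ has independent coordinates is equivalent to $W^\star$;
3. $V$ is positive definite on $\mathcal T$.

Conditions 2 and 3 are automatic when at most one source is Gaussian. In that case the unrestricted model is regular, with $\mathcal T=\mathbb D$.

**Theorem 13 (Limit Laws and Gaussian Domination).** Suppose Assumption 5 holds and $\mathcal M$ is regular. With probability tending to one, $\widehat L_n$ has a minimizer $\widehat W_n$ on $\mathcal M$. For any choice of minimizer,
$$
\sqrt n\,\Delta(\widehat W_n)\Rightarrow\mathcal N(0,\Sigma),\qquad\Sigma=H_{\mathcal T}^{-1}VH_{\mathcal T}^{-1}\preceq V_{\mathcal T}^{-1}.
$$
If $G$ is positive definite on $\mathcal T$, then $\Sigma\preceq G_{\mathcal T}^{-1}$.

If $\mathcal M_0\subseteq\mathcal M$ is also regular, with tangent space $\mathcal T_0$, then $2n(\min_{\mathcal M_0}\widehat L_n-\min_{\mathcal M}\widehat L_n)$ converges in distribution to a variable stochastically dominated by $\chi^2_{\dim\mathcal T-\dim\mathcal T_0}$.

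Appendix B.8 contains the proof.

The operator $G_{\mathcal T}^{-1}$ is the classical limit covariance of Gaussian maximum likelihood, whenever that method identifies the model. Rows with $m_j=\infty$ are estimated faster than $n^{-1/2}$. This covers uniform and exponential sources, and every source that has no density.

We next consider worst-case risk, in the asymptotic sense of Huber (1964). Let $\mathcal S_\epsilon$ be the set of source laws that satisfy Assumption 6, and Assumption 5 for some $p$ and $K$. Let $\ell:\mathbb D\to[0,\infty)$ be continuous, even and constant outside a compact set, with convex sublevel sets.

**Theorem 14 (Exact Minimax Risk and Sharp Threshold).** Let $0<\epsilon<\sqrt2$ and $\eta=1-\epsilon^2/2$. In the unrestricted model,
$$
\inf_{(\widetilde W_n)}\ \sup_{\mathcal S_\epsilon}\ \limsup_{n\to\infty}\ \sup_{W^\star}\ \mathbb E\,\ell\bigl(\sqrt n\,\Delta(\widetilde W_n)\bigr)=\mathbb E\,\ell\bigl(\mathcal N(0,\mathsf I_{\eta^{-2}}^{-1})\bigr).
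$$
The infimum runs over all estimator sequences and is attained by $\widehat W_n$. Moreover, for every $x<\chi_{d,\alpha}$, some law in $\mathcal S_\epsilon$ satisfies
$$
\lim_{n\to\infty}\mathbb P\bigl(2n(\widehat L_n(W^\star)-\min\widehat L_n)>x\bigr)>\alpha .
$$

Appendix B.9 contains the proof.

The minimax covariance has trace $d(d-1)\eta^2/(1-\eta^4)$. A single estimator attains it for all $\epsilon$ and all $\ell$. In the worst case, therefore, nothing is gained by adapting the contrast to the sources.

## 4. Causal Inference in Linear Non-Gaussian SEMs

### 4.1 Model and Empirical Estimation

Let $X=B^\star X+\varepsilon$, where $B^\star$ is acyclic and the standardized noises satisfy Assumptions 5 and 6. Then $W^\star$ is equivalent to $I_d-B^\star$. Let $\mathcal I^\star$ be the set of causal orders, and let $A_j(\sigma)$ be the predecessors of $j$ in an order $\sigma$.

Since $\det(I_d-B)=1$ for acyclic $B$, the best objective value compatible with $\sigma$ is
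$$
\widehat L_n(\sigma)=\sum_{j=1}^d\log\min_\beta h_n\bigl(\mathbf X_j-\mathbf X_{A_j(\sigma)}\beta\bigr).\tag{7}
$$
With $\hat\ell_\alpha=\min_\sigma\widehat L_n(\sigma)+\chi_{d,\alpha}/(2n)$, define
$$
\widehat{\mathcal I}_\alpha=\{\sigma:\widehat L_n(\sigma)\le\hat\ell_\alpha\},\qquad\widehat{\mathcal B}_\alpha=\{B\text{ acyclic}:\widehat L_n(I_d-B)\le\hat\ell_\alpha\}.
$$

### 4.2 Calibration and Recovery Guarantees

**Corollary 15 (Orders, Effects and Graphs).**

1. If $n\ge Cd$, the following hold together with probability at least $1-\alpha$: $\mathcal I^\star\subseteq\widehat{\mathcal I}_\alpha$, $B^\star\in\widehat{\mathcal B}_\alpha$, and $\rho(I_d-B)^2\le2\chi_{d,\alpha}/(cn)$ for all $B\in\widehat{\mathcal B}_\alpha$.
2. For a fixed model, $\mathbb P(\widehat{\mathcal I}_\alpha=\mathcal I^\star)\ge1-\alpha$ for all large $n$.
3. For a fixed model, every acyclic minimizer of $2n\widehat L_n(I_d-B)+\|B\|_0\log n$ has the support of $B^\star$, with probability tending to one.

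Appendix B.10 contains the proof.

Part 1 is uniform in $B^\star$ and requires neither faithfulness nor a minimal edge strength. In particular, the matrices $(I_d-B)^{-1}$, $B\in\widehat{\mathcal B}_\alpha$, cover all total effects while accounting for the unknown order.

Appendix B.10 also checks that a given acyclic graph containing the true one defines a regular model, even with Gaussian noises. Theorem 13 then gives conservative $\chi^2$ tests for edges, and coefficient estimates at least as efficient as least squares. The true graph of a system with feedback also defines a regular model if at most one noise is Gaussian.

## 5. Algorithms

By (3) and assignment duality, $nh_n(x)$ is the minimum of $\sum_ia_i+\sum_kb_k$ under the constraints $a_i+b_k\ge x_iq_k$. Each inner minimum in (7) is therefore a linear program. The score is decomposable, so the subset dynamic program of Silander and Myllymäki (2006), used by Laplante et al. (2026), computes $\hat\ell_\alpha$ exactly from $d2^{d-1}$ such programs.

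For ICA, $\det W$ is linear in each row. Minimizing $\widehat L_n$ over one row is thus again a linear program. Cycling through the rows gives a descent method, whose output can serve as $\widetilde W$ in Corollary 11.

## Conclusion and Perspectives

Replacing the standard deviation by the transport scale in the Gaussian likelihood gives an objective that identifies non-Gaussian sources and supports $\chi^2$ inference from $O(d)$ observations. Its minimizer has the best possible worst-case asymptotic risk.

These results have limits. The calibration is conservative, and methods that estimate score functions can be more efficient at a given smooth law. The constants $c$ and $C$ come from compactness and are not explicit. The radius and efficiency guarantees concern sufficiently good or global minimizers, for which we give no polynomial-time algorithm. Finding the correct threshold when $\epsilon$ tends to zero with $n$ remains open.

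## Appendix A. Additional Results

Realize the source sample $\mathbf S\in\mathbb R^{n\times d}$ as $\mathbf S_{ij}=Q_j(\Phi(\mathbf Z_{ij}))$, where $Q_j$ is the quantile function of $S_j$ and $\mathbf Z$ has independent standard Gaussian entries. A single subscript denotes a column. Set $\widehat{\mathbf Z}_{ij}=q_k$ when $\mathbf Z_{ij}$ has rank $k$ in its column. For $v\in\mathbb R^d$ with $v_j=0$, define
$$
\hat h_j=h_n(\mathbf S_j)=\tfrac1n\widehat{\mathbf Z}_j^\top\mathbf S_j,\qquad R_j(v)=h_n(\mathbf S_j+\mathbf Sv)-\hat h_j-\tfrac1n\widehat{\mathbf Z}_j^\top\mathbf Sv .
$$
By (3), $R_j$ is convex and nonnegative. Since $q_k$ is the mean of $\Phi^{-1}$ over $(\frac{k-1}n,\frac kn)$, Jensen's inequality gives
$$
\tfrac1n\mathbb E\|\widehat{\mathbf Z}_j-\mathbf Z_j\|^2\le\mathbb E\,\mathcal W_2\Bigl(\tfrac1n\sum_i\delta_{\mathbf Z_{ij}},\gamma\Bigr)^2\to0.\tag{8}
$$
By Rosenthal's inequality, $\mathbb E|a^\top S|^p$ is bounded over unit vectors $a$ by a constant that depends only on $p$ and $K$.

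**Lemma 16 (Empirical Curvature).** Let $\mu\in\mathcal P_2(\mathbb R)$ and $0<m'<m(\mu)$. There are a weakly open neighborhood $\mathcal U$ of $\mu$ and constants $r,c_0,C_0>0$, depending only on $(\mu,m',p,K)$, with the following property. Let $n\ge C_0d$, and let deterministic numbers $x_1\le\dots\le x_n$ have their empirical law in $\mathcal U$. Let $\mathbf Y$ have $n$ i.i.d. rows of dimension at most $d$ that satisfy Assumption 5. Then, with probability at least $1-e^{-c_0n}$, for all $\|v\|\le r$,
$$
R(v):=h_n(x+\mathbf Yv)-h_n(x)-\tfrac1nq^\top\mathbf Yv\ \ge\ \frac{m'}2\|v\|^2-\frac{C_0}{n^2}.
$$

Appendix B.4 contains the proof. Conditionally on $\mathbf Z_j$, the lemma applies to $R_j$.

**Lemma 17 (Exact Local Curvature).** Fix $d$ and source laws satisfying Assumption 5. If $m_j<\infty$, then $nR_j(v/\sqrt n)\to m_j\|v\|^2/2$ in probability, uniformly on bounded sets.

Appendix B.5 contains the proof.

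**Lemma 18 (Dimension-Free Separation).** Under Assumptions 5 and 6, there is $h_0=h_0(p,K,\epsilon)>0$ such that $h_0\le h_j\le1-\epsilon^2/2$. For each $\theta<1$, there is $\delta_1=\delta_1(p,K,\epsilon,\theta)\in(0,1)$ such that
$$
h\Bigl(\sum_kb_kS_k/h_k\Bigr)\ge1+\delta_1\quad\text{whenever }\|b\|=1\text{ and }\|b\|_\infty\le\theta .
$$

Appendix B.6 contains the proof.

## Appendix B. Proofs

The symmetrization, contraction, bounded differences, Bernstein and Vapnik–Chervonenkis inequalities are used in their standard forms; see Vershynin (2018).

### B.1 Proof of Lemma 3

Let $k=2$. Write $Y_j=T_j(Z_j)$ with $T_j$ nondecreasing and $Z_1,Z_2$ independent standard Gaussians. Let $(a,b)$ be the unit vector proportional to $(h(Y_1),h(Y_2))$, and set $U=aZ_1+bZ_2\sim\gamma$. Then
$$
h(Y_1+Y_2)\ge\mathbb E[(Y_1+Y_2)U]=\bigl(h(Y_1)^2+h(Y_2)^2\bigr)^{1/2}.
$$
If equality holds, this coupling is optimal, so $Y_1+Y_2=T(U)$ for some $T$. For the monic Hermite polynomials and $r\ge2$,
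$$
0=\mathbb E[(Y_1+Y_2)\mathrm{He}_{r-1}(Z_1)Z_2]=a^{r-1}b\,\mathbb E[T(U)\mathrm{He}_r(U)].
$$
As $a,b>0$, the map $T$ is affine. Conditioning on $Z_j$ shows that $T_j$ is affine.

For general $k$, the inequality follows by induction. Equality forces equality in the split of each $Y_j$ from the remaining sum. ∎

### B.2 Proof of Lemma 4

We may assume $m<\infty$, so that $Q'>0$ almost everywhere. Since $h=\int g\,dQ\ge\int gQ'\,du$, the Cauchy–Schwarz inequality gives $hm\ge1$. Equality requires that $dQ$ have no singular part and that $gQ'$ be constant. Then $Q$ is an affine function of $\Phi^{-1}$.

For a monotone function, $\int_AQ'$ is at most the outer Lebesgue measure of $Q(A)$. Preimages under $Q$ of null Borel sets are therefore null, so $F$ is absolutely continuous. Differentiating $F(Q(u))=u$ gives $F'(Q(u))Q'(u)=1$ almost everywhere. The substitution $u=F(x)$ yields the formula. ∎

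### B.3 Proof of Proposition 8

Let $b_j$ be the rows of $B=W(W^\star)^{-1}\operatorname{diag}(h_1,\dots,h_d)$. Lemma 3 and Hadamard's inequality give
$$
L(W)-L(W^\star)\ge\sum_j\log\|b_j\|-\log|\det B|\ge0 .
$$
In case of equality, the $b_j$ are orthogonal, and each is supported either on one source or on Gaussian sources only. Gaussian sources have $h_k=1$, so the coordinates of $WX$ are independent. With at most one Gaussian source, each $b_j$ has exactly one nonzero entry.

Conversely, if $WX$ has independent coordinates, exchange the roles of $W$ and $W^\star$. ∎

### B.4 Proof of Lemma 16

*Discretization.* Let $Q$ be the quantile function of $\mu$. For continuity points $0<u_0<\dots<u_L<1$ of $Q$, set $\beta_l=u_l-u_{l-1}$ and $g_l=\max_{[u_{l-1},u_l]}g$. As the grid becomes fine and exhausts $(0,1)$, the difference quotient of $Q$ over the cell containing $u$ tends to $Q'(u)$ for almost every $u$. By Fatou's lemma, we can fix a grid and numbers $\lambda_l>0$ such that
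$$
Q(u_l)-Q(u_{l-1})<\lambda_l\beta_l\ \text{ for all }l,\qquad m_1:=\sum_l\frac{\beta_l}{g_l\lambda_l}>m' .
$$
Let $\mathcal U$ be a neighborhood of $\mu$ on which the first inequalities persist. On the block $J_l=\{i:u_{l-1}<i/n\le u_l\}$, the range of $x$ is then at most $\lambda_l\beta_l$. Fix $\eta\in(0,1/2)$ with $(1-\eta)^6m_1\ge m'$.

*Sorting.* Sort $z=x+\mathbf Yv$ within each block by adjacent swaps. Each inverted pair $i<i'$ is swapped exactly once. By (4), that swap increases the scalar product with $q$ by at least $(z_i-z_{i'})/(ng_l)$. Hence (3) gives
$$
R(v)\ge\sum_l\frac1{n^2g_l}\sum_{i<i'\text{ in }J_l}(z_i-z_{i'})_+ .
$$
Let $Y_i$ be the rows of $\mathbf Y$, let $M$ be a large constant, and set $\psi(a)=\min(a_+,M)$. For $\|w\|=1$ and $M/n\le t\le r$, we obtain $R(tw)\ge t^2D(t,w)$, where
$$
D(t,w)=\sum_l\frac1{n^2tg_l}\sum_{1\le s\le Mnt}\ \sum_{i,\,i+s\in J_l}\psi\Bigl(w^\top(Y_i-Y_{i+s})-\frac{x_{i+s}-x_i}t\Bigr).
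$$

*Expectation.* For $a\ge0$, let $\Upsilon(a)=\mathbb E(w^\top(Y_1-Y_2)-a)_+$. This function is convex, nonincreasing and at most one. The variable $w^\top(Y_1-Y_2)$ is symmetric with variance two, so $\int_0^\infty\Upsilon=1/2$. Also $\Upsilon(a)=O(a^{1-p})$, uniformly in $w$ and $d$. Replacing $\psi$ by the positive part changes $\mathbb ED$ by $O(M\Upsilon(M))=O(M^{2-p})$.

Given $M$, take $r$ small and $n$ large enough that each innermost sum has at least $(1-\eta)n\beta_l$ terms. Its gaps $x_{i+s}-x_i$ add up to at most $s\lambda_l\beta_l$. By Jensen's inequality,
$$
\sum_{i,\,i+s\in J_l}\Upsilon\Bigl(\frac{x_{i+s}-x_i}t\Bigr)\ge(1-\eta)n\beta_l\,\Upsilon\Bigl(\frac{s\lambda_l}{(1-\eta)nt}\Bigr).
$$
Comparing the sum over $s$ with an integral, and then fixing $M$ large enough, gives
$$
\mathbb ED(t,w)\ge(1-\eta)^2\sum_l\frac{\beta_l}{g_l\lambda_l}\int_{2\lambda_l/M}^{M\lambda_l}\Upsilon-O(M^{2-p})\ge(1-\eta)^3\frac{m_1}2 .
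$$

*Concentration.* Fix $t$. For each $s$, split the pairs $(i,i+s)$ according to the parity of $\lfloor i/s\rfloor$. Within each of the two families the pairs are disjoint, so the summands are independent. Since $\psi$ is $1$-Lipschitz, symmetrization and contraction bound the expected supremum over $w$ of each centered family sum by $O(\sqrt{nd})$. There are at most $2Mnt$ families, so
$$
\mathbb E\sup_{\|w\|=1}|D(t,w)-\mathbb ED(t,w)|=O(\sqrt{d/n}).
$$
Changing one $Y_i$ affects at most $2Mnt$ terms and changes $D$ by $O(1/n)$. For $C_0$ large, the bounded differences inequality yields $\inf_wD(t,w)\ge(1-\eta)^4m_1/2$, except with probability exponentially small in $n$.

Take a union bound over the $O(\log n)$ values $t=(M/n)(1-\eta)^{-k}\le r$, $k\ge0$. The map $t\mapsto R(tw)$ is convex, nonnegative and zero at zero, hence nondecreasing. Thus $R(tw)\ge m't^2/2$ for all $M/n\le t\le r$. For $t<M/n$, use $R\ge0$ and take $C_0\ge m'M^2/2$. ∎

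### B.5 Proof of Lemma 17

Fix $v$. It suffices to prove
$$
\limsup_n\,n\,\mathbb ER_j(v/\sqrt n)\le m_j\|v\|^2/2.\tag{9}
$$
Indeed, $R_j\ge0$, and Lemma 16 gives the matching lower bound in probability, so (9) implies convergence in $L^1$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991).

Let $F$ be the distribution function of $S_j$. Set $Y=v^\top S$, $U_x=F(x-Y/\sqrt n)$ and $g_n(u)=\mathbb E\,g(\mathrm{Bin}(n,u)/n)$. The linear term in $R_j$ is centered, and Lebesgue measure is translation invariant. Therefore
$$
\mathbb ER_j(v/\sqrt n)=\int_{\mathbb R}\mathcal J_n(x)\,dx,\qquad\mathcal J_n(x)=g_n(\mathbb EU_x)-\mathbb Eg_n(U_x).
$$

With $N\sim\mathrm{Bin}(n-2,u)$, we have $-g_n''(u)=(n-1)\mathbb E[q_{N+2}-q_{N+1}]$. By (4) and binomial concentration, $-g_n''\to1/g$ locally uniformly on $(0,1)$. Concavity gives $g(u)/g(s)\le u/s+(1-u)/(1-s)$. Combine this with (4), the bound $\mathbb E[u/(N+1)]\le1/(n-1)$ and its mirror image to get $0\le-g_n''\le4/g$. Bounding $g_n(\mathbb EU_x)$ by the tangent at any $a\in(0,1)$ now gives
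$$
\mathcal J_n(x)\le\mathbb E\,b_n(U_x,a),\qquad b_n(u,a)=-(u-a)^2\int_0^1(1-s)\,g_n''\bigl(a+s(u-a)\bigr)\,ds.\tag{10}
$$

*Domination.* Set $\Gamma(u)=\int_0^ug^{-1/2}$ and $\beta=\|\Gamma(U_x)-\Gamma(F(x))\|_{L^p}$. We claim that
$$
\mathcal J_n(x)\le C_p\beta^2.\tag{11}
$$
This is immediate if $\beta=0$ or $\beta\ge\Gamma(1)/2$. Otherwise, choose $a$ with $\beta\le\Gamma(a)\le\Gamma(1)-\beta$ and $|\Gamma(a)-\Gamma(F(x))|\le\beta$. By symmetry, assume $a\le1/2$.

For $u\in[0,1]$, let $g^*=g(u^*)$ be the maximum of $g$ between $a$ and $u$, so that $u^*\ge a$. Set $y=|\Gamma(u)-\Gamma(a)|$, and note that $y\ge|u-a|/\sqrt{g^*}$. For $\lambda\ge1$, concavity gives $g(\lambda s)\le\lambda g(s)$, and hence $\Gamma(\lambda a)\ge\sqrt\lambda\,\Gamma(a)$. It follows that
$$
g^*/g(a)\le u^*/a\le\bigl(\Gamma(u^*)/\Gamma(a)\bigr)^2\le(1+y/\beta)^2 .
$$
Concavity also gives $g(a+s(u-a))\ge(1-s)\max\{g(a),sg^*\}$. Therefore
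$$
b_n(u,a)\le\frac{4(u-a)^2}{g^*}\Bigl(1+\log\frac{g^*}{g(a)}\Bigr)\le4y^2\bigl(1+2\log(1+y/\beta)\bigr).
$$
At $u=U_x$ we have $\|y\|_{L^p}\le2\beta$. Since $p>2$, this proves (11).

By Lemma 4, $\Gamma\circ F$ is absolutely continuous and $\int((\Gamma\circ F)')^2=m_j$. The uncentered Hardy–Littlewood maximal function $\mathsf M$ of this derivative thus lies in $L^2(\mathbb R)$. Since $|\Gamma(U_x)-\Gamma(F(x))|\le|Y|\mathsf M(x)/\sqrt n$, we obtain the integrable bound $n\mathcal J_n\le C_p\|Y\|_{L^p}^2\mathsf M^2$.

*Pointwise limit.* Suppose $0<F(x)<1$ and $F'(x)$ exists, and take $a=F(x)$ in (10). Then $nb_n(U_x,a)\to Y^2F'(x)^2/(2g(a))$. Moreover, $nb_n(U_x,a)\le4n(U_x-a)^2/g(a)$, which is at most a constant, depending on $x$, times $Y^2$. Hence
$$
\limsup_nn\mathcal J_n(x)\le\|v\|^2\frac{F'(x)^2}{2g(F(x))}.
$$
Outside the closed convex hull of the support, $F$ is locally constant. There, (11) and dominated convergence give $n\mathcal J_n(x)\to0$. The reverse Fatou lemma and Lemma 4 yield (9). ∎

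### B.6 Proof of Lemma 18

The set $\mathcal C$ of one-dimensional laws allowed by Assumptions 5 and 6 is $\mathcal W_2$-compact, since $p>2$. This gives $h_0>0$, and (2) gives the upper bound on $h_j$.

Suppose the second claim fails. By Lemma 3, there is then a sequence of dimensions, sources and admissible vectors $b$ with $h(\sum_kb_kS_k/h_k)\to1$. We may assume $|b_1|=\|b\|_\infty\to\beta\le\theta$.

If $\beta=0$, Lyapunov's theorem shows that a subsequence of the sums converges to a Gaussian law with standard deviation at least $(1-\epsilon^2/2)^{-1}>1$. This contradicts the lower semicontinuity of $h$.

If $\beta>0$, pass to a subsequence along which the first summand and the sum of the others converge in $\mathcal W_2$, to independent variables $Y_1$ and $Y_2$. Then $Y_1$ is non-Gaussian, $h(Y_1)=\beta$, $h(Y_2)^2\ge1-\beta^2>0$ and $h(Y_1+Y_2)=1$. This contradicts the equality case of Lemma 3. ∎

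### B.7 Proof of Theorem 10

*Step 1: Constants.* Let $\mathcal C$ be the compact class of Appendix B.6. For each $\mu\in\mathcal C$, Lemma 4 provides $m'_\mu<m(\mu)$ and $\delta_\mu\in(0,1)$ with $m'_\mu h(\mu)>1+4\delta_\mu$. By lower semicontinuity, we can shrink the neighborhood of Lemma 16 so that $m'_\mu h>1+4\delta_\mu$ throughout it.

Finitely many of these neighborhoods cover $\mathcal C$. Their union contains all laws within some fixed Lévy distance of $\mathcal C$. Let $\delta$ and $r$ be the smallest of the corresponding constants. Set $r_1=\min\{1/4,rh_0/4\}$, and take $\delta_1$ from Lemma 18 with $\theta=(1+r_1^2)^{-1/2}$. Define
$$
c=\min\{\delta h_0^2/64,\ \delta_1,\ 1/2\}.
$$

If no $C$ works, there is a sequence of instances with $d/n\to0$ along which the stated event has probability less than $1-\alpha$. We may assume that $d$ is constant or tends to infinity. All limits below are along this sequence, and inequalities between random quantities hold with probability tending to one.

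*Step 2: Empirical scales.* Let $F_a$ and $\widehat F_a$ be the true and empirical distribution functions of $a^\top S$. The Vapnik–Chervonenkis inequality for half-spaces gives
$$
\sup_{a,x}|\widehat F_a(x)-F_a(x)|=O_{\mathbb P}(\sqrt{d/n}).
$$
For $\|a\|=1$ and $M\ge2$, Chebyshev's inequality gives $\int_{|x|>M}g(F_a)\le2\int_M^\infty g(x^{-2})\,dx$, which vanishes as $M\to\infty$. Since $g$ is uniformly continuous,
$$
\inf_{\|a\|=1}\bigl\{h_n(\mathbf Sa)-h(a^\top S)\bigr\}\ge-o_{\mathbb P}(1).\tag{12}
$$

Clipping $\mathbf S_j$ at $\pm M$, and using subadditivity and Hölder's inequality, gives
$$
\hat h_j\le\int_{-M}^Mg(\widehat F_{e_j})+C_p\Bigl(\frac1n\sum_i|\mathbf S_{ij}|^{p/2}\mathbf 1_{\{|\mathbf S_{ij}|>M\}}\Bigr)^{2/p}.
$$
The last average has mean at most $KM^{-p/2}$ and variance at most $K/n$. As $d/n\to0$, Chebyshev's inequality and a union bound control it for all $j$ together. With (12), this gives
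$$
\max_j|\hat h_j-h_j|=o_{\mathbb P}(1).\tag{13}
$$

The empirical law of every column lies in one of the neighborhoods of Step 1. Lemma 16 and a union bound give, for all $j$ and $\|v\|\le r$,
$$
R_j(v)\ge(1+4\delta)\frac{\|v\|^2}{2\hat h_j}-O(n^{-2}).\tag{14}
$$

*Step 3: Scores.* Let $\mathbf S'$ be obtained by truncating each entry of $\mathbf S$ at $M_n=(n/d)^{1/4}$ and subtracting its expectation. Define three matrices with zero diagonal by
$$
\zeta_{jk}=\frac{\widehat{\mathbf Z}_j^\top\mathbf S_k}{\sqrt n\,\hat h_k},\qquad\zeta^0_{jk}=\frac{\mathbf Z_j^\top\mathbf S_k}{\sqrt n\,h_k},\qquad\zeta'_{jk}=\frac{\mathbf Z_j^\top\mathbf S'_k}{\sqrt n\,h_k}\qquad(j\ne k).
$$
Distinct columns are independent. Second moment computations, together with (8) and (13), therefore give
$$
\|\zeta^0\|_F=O_{\mathbb P}(d),\qquad\|\zeta-\zeta^0\|_F+\|\zeta'-\zeta^0\|_F=o_{\mathbb P}(d).\tag{15}
$$
For unit vectors $a$ and $b$, the quantity $a^\top\mathbf Z^\top\mathbf S'b$ is a sum of $n$ independent variables of sub-exponential norm $O(M_n)$. Bernstein's inequality on nets of the sphere gives
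$$
\|\mathbf Z^\top\mathbf S'-\mathbb E\,\mathbf Z^\top\mathbf S'\|_{\mathrm{op}}=O_{\mathbb P}(M_n\sqrt{nd}).
$$
The expectation is diagonal, and deleting a diagonal at most doubles the operator norm. Hence $\|\zeta'\|_{\mathrm{op}}=o_{\mathbb P}(\sqrt n)$.

For $j<k$, the vectors $z_{jk}=(\zeta^0_{jk},\zeta^0_{kj})^\top$ are centered and mutually uncorrelated. Their covariance matrices and the associated quadratic statistic are
$$
V_{jk}=\begin{pmatrix}h_k^{-2}&1\\1&h_j^{-2}\end{pmatrix},\qquad T_n=\sum_{j<k}z_{jk}^\top V_{jk}^{-1}z_{jk}.
$$
By Lemma 18, the $V_{jk}$ and their inverses are uniformly bounded. If $d$ is constant, Lyapunov's theorem gives $T_n\Rightarrow\chi^2_{d(d-1)}$.

If $d\to\infty$, then $T_n/(d(d-1))\to1$ in probability. Indeed, the summands have mean two and, by Rosenthal's inequality, bounded moments of order $p/2>1$. Summands indexed by disjoint pairs are independent, so truncation and Chebyshev's inequality apply.

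*Step 4: The ellipsoid.* Set $s_k=(1+\delta)h_k^{-2}-1\ge\delta$. Define a symmetric matrix $E$ with zero diagonal by
$$
\sqrt n\,E_{jk}=\frac{\zeta'_{jk}/s_k+\zeta'_{kj}/s_j}{1+1/s_j+1/s_k}.
$$
Let $P$ be the matrix of numerators, and let $D_t=\operatorname{diag}(e^{-t/s_j})$. Then $\sqrt nE=\int_0^\infty e^{-t}D_tPD_t\,dt$, so
$$
\|E\|_{\mathrm{op}}\le\frac{2\|\zeta'\|_{\mathrm{op}}}{\delta\sqrt n}=o_{\mathbb P}(1).
$$
Put $N=I_d+E$ and $\|b\|_N^2=b^\top Nb$, and define
$$
f(b)=h_n\Bigl(\sum_kb_k\mathbf S_k/\hat h_k\Bigr),\qquad\varphi(b)=\log\frac{f(b)^2}{\|b\|_N^2}.
$$
By (12) and (13), we have $f(b)\ge h(\sum_kb_kS_k/h_k)-o_{\mathbb P}(1)\|b\|$ uniformly in $b$. By Lemma 3, there is thus a deterministic sequence $\eta_n\to0$ such that
$$
\|E\|_{\mathrm{op}}\le\eta_n,\qquad f(b)^2\ge(1-\eta_n)\|b\|_N^2\quad\text{for all }b.\tag{16}
$$
In particular, $\widehat L_n$ is finite.

*Step 5: One direction.* Say that $b\neq0$ is *near axis $j$* if it is proportional to $e_j+u$ with $u_j=0$ and $\|u\|\le r_1$. If $b$ is near no axis, Lemma 18 gives $\varphi(b)\ge\delta_1$.

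Now let $b=e_j+u$ be near axis $j$, and set $v_k=u_k\hat h_j/\hat h_k$. Then $\|v\|\le4\|u\|/h_0\le r$. Using $f^2\ge2f-1$, (13) and (14), we find, for a constant $C_1$,
$$
f(b)^2\ge1+\frac2{\sqrt n}\sum_k\zeta_{jk}u_k+(1+3\delta)\sum_k\frac{u_k^2}{h_k^2}-\frac{C_1}{n^2}.
$$
We also have $\|b\|_N^2\le1+2\sum_kE_{jk}u_k+(1+\delta)\|u\|^2$ and $(1+3\delta)h_k^{-2}\ge1+s_k+2\delta$. Subtracting and completing squares gives
$$
f(b)^2-\|b\|_N^2\ge\delta\|u\|^2-\tau_j,\qquad\tau_j=\sum_{k\ne j}\frac{(\zeta_{jk}/\sqrt n-E_{jk})^2}{s_k}+\frac{C_1}{n^2}.
$$

Let $y=\delta\|u\|^2-\tau_j$, and note that $1-\eta_n\le\|b\|_N^2\le2$. If $y\ge0$, then $\varphi(b)\ge\log(1+y/2)\ge y/4$. If $y<0$, use (16) and the bound $\log(1+x)\ge x/(1-\eta_n)$ on $[-\eta_n,0]$ to get $\varphi(b)\ge y/(1-\eta_n)^2$. In both cases,
$$
\varphi(b)\ge\frac\delta4\|u\|^2-\frac{\tau_j}{(1-\eta_n)^2}\ge c\|v\|^2-\frac{\tau_j}{(1-\eta_n)^2}.\tag{17}
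$$

*Step 6: All matrices.* Given $W$, let $b_1,\dots,b_d$ be the rows of $W(W^\star)^{-1}\operatorname{diag}(\hat h_1,\dots,\hat h_d)$. In the inner product defined by $N$, let $\vartheta_i$ be the angle between $b_i$ and the span of the earlier rows, with $\vartheta_1=\pi/2$. The Gram–Schmidt formula for the determinant gives
$$
2\bigl(\widehat L_n(W)-\widehat L_n(W^\star)\bigr)=\log\det N+\sum_{i=1}^d\bigl(\varphi(b_i)-\log\sin^2\vartheta_i\bigr).
$$
There are three kinds of rows.

- A row near no axis contributes at least $\delta_1\ge c$.
- A row near the same axis as an earlier row has $\sin^2\vartheta_i\le8r_1^2\le1/2$. By (16), it contributes at least $\log2+\log(1-\eta_n)\ge c$.
- The remaining rows are near distinct axes and satisfy (17). For such a row, the corresponding row of $W(W^\star)^{-1}$ is proportional to $e_j+v$, so the squared sine of its angle with $e_j$ is at most $\|v\|^2$.

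Since $\operatorname{tr}E=0$, we have $\log\det N\ge-\|E\|_F^2/(2(1-\eta_n))$. Therefore, for all $W$ simultaneously,
$$
2n\bigl(\widehat L_n(W^\star)-\widehat L_n(W)\bigr)+cn\rho(W)^2\le\frac n{(1-\eta_n)^2}\Bigl(\frac12\|E\|_F^2+\sum_j\tau_j\Bigr).\tag{18}
$$

*Step 7: The threshold.* By (15), the right side of (18) equals, up to $o_{\mathbb P}(d^2)$,
$$
\sum_{j<k}\Bigl(e_{jk}^2+\frac{(\zeta'_{jk}-e_{jk})^2}{s_k}+\frac{(\zeta'_{kj}-e_{jk})^2}{s_j}\Bigr),\qquad e_{jk}=\sqrt nE_{jk}.
$$
Our choice of $e_{jk}$ minimizes each summand. The minimum is the quadratic form in $(\zeta'_{jk},\zeta'_{kj})$ given by the inverse of
$$
\begin{pmatrix}1+s_k&1\\1&1+s_j\end{pmatrix}=V_{jk}+\delta\operatorname{diag}(V_{jk})\succeq(1+\delta/2)V_{jk}.
$$
Using (15) again, the right side of (18) is at most $T_n/(1+\delta/2)+o_{\mathbb P}(d^2)$.

If $d$ is constant, this bound is below $\chi_{d,\alpha}$ with limiting probability
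$$
\mathbb P\bigl(\chi^2_{d(d-1)}\le(1+\delta/2)\chi_{d,\alpha}\bigr)>1-\alpha .
$$
If $d\to\infty$, then $\chi_{d,\alpha}/(d(d-1))\to1$, and the probability tends to one. Both cases contradict the choice of the sequence. ∎

### B.8 Proof of Theorem 13

*Consistency.* Normalize the rows of $W(W^\star)^{-1}$ to have unit length. On the unit sphere, $h(a^\top S)\ge\min_jh_j>0$. Also $|h_n(\mathbf Sa)-h(a^\top S)|$ is at most the $\mathcal W_2$ distance between the empirical and true laws of $S$, which tends to zero almost surely. Thus $\sup_W|\widehat L_n(W)-L(W)|\to0$.

The function $L$ is continuous and tends to infinity as the normalized determinant tends to zero. Minimizers on $\mathcal M$ therefore exist with probability tending to one. By Proposition 8 and condition 2 of Definition 12, they satisfy $\Delta(\widehat W_n)\to0$ in probability.

*Local expansion.* Set $\xi_{jk}=\widehat{\mathbf Z}_j^\top\mathbf S_k/(\sqrt n\,\hat h_j)$ for $j\ne k$. By (8) and the central limit theorem, $\xi\Rightarrow\mathcal N(0,V)$. For $t\in\mathbb D$ with rows $t_j$, define
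$$
\begin{aligned}
\Psi_n(t)&=2n\bigl(\widehat L_n((I_d+t/\sqrt n)W^\star)-\widehat L_n(W^\star)\bigr)\\
&=2n\sum_j\log\Bigl(1+\frac{\langle\xi_j,t_j\rangle}n+\frac{R_j(t_j/\sqrt n)}{\hat h_j}\Bigr)-2n\log|\det(I_d+t/\sqrt n)|.
\end{aligned}
$$
The determinant term, with its sign, equals $\operatorname{tr}(t^2)+O(\|t\|_F^3/\sqrt n)$. By Lemma 17, uniformly on bounded subsets of the subspace $\{H<\infty\}$,
$$
\Psi_n(t)=2\langle\xi,t\rangle+H(t)+o_{\mathbb P}(1).\tag{19}
$$

Choose $0<\kappa_j<m_j/h_j$ such that $A=\mathsf I_\kappa$ is positive definite on $\mathcal T$, which (6) and condition 3 allow. Apply Lemma 16 with $\kappa_jh_j<m'<m_j$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For a small enough $r>0$, the gaps $m'/h_j-\kappa_j$ absorb the higher-order terms. Uniformly over $\|t\|_F\le r\sqrt n$, we obtain
$$
\Psi_n(t)\ge2\langle\xi,t\rangle+A(t)-o_{\mathbb P}(1).\tag{20}
$$

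*Minimizers.* Let $\hat t=\sqrt n\Delta(\widehat W_n)$, which lies in $\mathcal T$ with probability tending to one. Since $\Psi_n(\hat t)\le\Psi_n(-H_{\mathcal T}^{-1}\xi)$, (19) and (20) give
$$
A(\hat t+A_{\mathcal T}^{-1}\xi)\le\langle\xi,(A_{\mathcal T}^{-1}-H_{\mathcal T}^{-1})\xi\rangle+o_{\mathbb P}(1).
$$
Now let $\kappa_j\uparrow m_j/h_j$. The forms $A$ increase to $H$ and are uniformly coercive on $\mathcal T$, so $A_{\mathcal T}^{-1}\to H_{\mathcal T}^{-1}$. Consequently, uniformly over minimizers,
$$
\hat t=-H_{\mathcal T}^{-1}\xi+o_{\mathbb P}(1),\qquad\Psi_n(\hat t)=-\langle\xi,H_{\mathcal T}^{-1}\xi\rangle+o_{\mathbb P}(1).\tag{21}
$$
This proves the normal limit. By (6), for every $a\in\mathbb D$,
$$
\langle a,\Sigma a\rangle=V(H_{\mathcal T}^{-1}a)\le H(H_{\mathcal T}^{-1}a)=\langle a,H_{\mathcal T}^{-1}a\rangle\le\langle a,V_{\mathcal T}^{-1}a\rangle .
$$
Likewise $V_{\mathcal T}^{-1}\preceq G_{\mathcal T}^{-1}$ when the latter exists.

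*Nested models.* Extend an $H$-orthonormal basis of $\mathcal T_0\cap\{H<\infty\}$ to one of $\mathcal T\cap\{H<\infty\}$ by adding $t^{(1)},\dots,t^{(l)}$. Then $l\le\dim\mathcal T-\dim\mathcal T_0$. By (21), the statistic equals $\sum_i\langle\xi,t^{(i)}\rangle^2+o_{\mathbb P}(1)$. Since $V\le H$, the limiting Gaussian vector $(\langle\xi,t^{(i)}\rangle)_i$ has covariance at most $I_l$. ∎

### B.9 Proof of Theorem 14

*Upper bound.* The set of relative errors of the minimizers depends only on $\mathbf S$, so the supremum over $W^\star$ has no effect on (21). On $\mathcal S_\epsilon$ we have $h_j\le\eta$, and hence $\Sigma\preceq V^{-1}\preceq\mathsf I_{\eta^{-2}}^{-1}$. Theorem 13 and Anderson's lemma give the upper bound.

*Lower bound.* Fix $0<a<\eta^2$. Let $Y_s$ take each of the values $\pm s^{-1/2}$ with probability $s/2$, and be zero otherwise. Give every source the law of $\sqrt a\,Z+\sqrt{1-a}\,Y_s$, with $Z\sim\gamma$ independent of $Y_s$. As $s\to0$, we have $h(Y_s)=2g(s/2)/\sqrt s\to0$, so $h_j\to\sqrt a$. This law therefore belongs to $\mathcal S_\epsilon$ for small $s$.

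Its density $f$ is a finite Gaussian mixture, with Fisher information $1<J\le1/a$. Consider the parametric model $W^\star=I_d+t$, $t\in\mathbb D$, with $f$ known. It is differentiable in quadratic mean at zero. Its scores are $(f'/f)(S_j)S_k$, and its information is $\mathsf I_J$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that any estimators $\tilde t_n$ satisfy
$$
\sup_{M<\infty}\ \liminf_n\ \sup_{\|t\|_F\le M/\sqrt n}\mathbb E_t\,\ell\bigl(\sqrt n(\tilde t_n-t)\bigr)\ge\mathbb E\,\ell\bigl(\mathcal N(0,\mathsf I_J^{-1})\bigr).
$$

Take $\tilde t_n$ to be the relative error of $\widetilde W_n$ with respect to $I_d$. For $t=O(n^{-1/2})$, if either $\sqrt n(\tilde t_n-t)$ or $\sqrt n\Delta(\widetilde W_n)$ is bounded, then the two differ by $O(n^{-1/2})$. As $\ell$ is continuous and constant outside a compact set, their losses differ by $o(1)$ uniformly. Finally, use $\mathsf I_J\le\mathsf I_{1/a}$ and Anderson's lemma, and let $a\uparrow\eta^2$.

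*Threshold.* For the same sources, integration by parts and the Cauchy–Schwarz inequality give
$$
1/h_j\le m_j=-\int f'\,\Phi^{-1}(F)\,dx\le\sqrt J\le1/\sqrt a .
$$
Thus $H$ and $V$ both tend to $\mathsf I_{1/a}$ as $s\to0$. By (21), the limit law of $2n(\widehat L_n(W^\star)-\min\widehat L_n)$ tends to $\chi^2_{d(d-1)}$. The claim follows for small $s$. ∎

### B.10 Proof of Corollary 15 and Regularity of Graph Models

For part 1, apply Corollary 11 with $\widetilde W=I_d-\widetilde B$, where $\widetilde B$ is the best acyclic fit. Every causal order satisfies $\widehat L_n(\sigma)\le\widehat L_n(I_d-B^\star)$, so all of them belong to $\widehat{\mathcal I}_\alpha$.

For a fixed model, we claim that acyclic matrices with $\rho(I_d-B)\to0$ converge to $B^\star$. Along a subsequence, the direction of row $j$ of $I_d-B$ converges to that of row $\pi(j)$ of $I_d-B^\star$, for a fixed permutation $\pi$. All entries $(I_d-B)_{j,\pi(j)}$ are then eventually nonzero. Acyclicity forces $\pi$ to be the identity, and the unit diagonals fix the scales. This proves the claim.

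On the event of part 1 and for large $n$, the support of every $B\in\widehat{\mathcal B}_\alpha$ therefore contains that of $B^\star$. Every order in $\widehat{\mathcal I}_\alpha$ is compatible with such a $B$, and hence is causal. This proves part 2.

For part 3, by (5), a penalized minimizer $\widehat B$ satisfies
$$
cn\rho(I_d-\widehat B)^2+\|\widehat B\|_0\log n\le\chi_{d,\alpha}+\|B^\star\|_0\log n .
$$
For large $n$, its support thus contains that of $B^\star$ and has no more elements. Since $\alpha$ is arbitrary, part 3 follows.

Finally, given a directed graph, let $\mathcal M$ consist of the row permutations of invertible matrices supported on its edges and the diagonal. We check Definition 12 in the two cases mentioned in Section 4.

- *An acyclic graph containing the true one.* Near $W^\star$, no nontrivial permutation can occur, by the argument above. Condition 1 then reduces to linear constraints on $\Delta$. Condition 2 follows from uniqueness of the Cholesky factor. Condition 3 holds because every $t\in\mathcal T$ is strictly triangular in a common order, so that $\operatorname{tr}(t^2)=0$.
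- *The true graph of a system with feedback.* A matrix of $\mathcal M$ near $W^\star$ has at least the support of $W^\star$ and no more nonzero entries. It thus has the same support, which gives condition 1. Conditions 2 and 3 hold when at most one noise is Gaussian. ∎
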